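# A short convergence proof for the manifold inexact augmented Lagrangian method on compact Riemannian submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Peng introduced a manifold inexact augmented Lagrangian method (MIALM) for minimizing $f(X)+g(\mathcal AX)$ over a compact submanifold of a Euclidean space, where $f$ is smooth, $\mathcal A$ is linear and $g$ is a real-valued convex function with uniformly bounded subgradients. They proved that, if the subproblems are solved to gradient tolerances tending to zero, then the iterates have a cluster point and every cluster point is a KKT point. We give a short proof of this theorem. It applies Fermat's rule to one nonnegative function and sums one scalar inequality. It needs no constraint qualification, no Clarke calculus, no gradient formula for the Moreau envelope, and no separate treatment of bounded and unbounded penalty parameters. Under the same assumptions it also shows that the feasibility residuals are summable.

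**Keywords:** nonsmooth optimization; Riemannian submanifold; augmented Lagrangian method; global convergence.

## 1. Introduction

Sparse principal component analysis and the computation of compressed modes both minimize a nonsmooth objective under orthogonality constraints. They are instances of the problem

$$\min_{X\in\mathcal M}\ f(X)+g(\mathcal AX),\tag{1.1}$$

where $\mathcal M$ is a compact submanifold of a finite-dimensional Euclidean space $\mathbb E$, $f$ is smooth, $g:\mathbb R^m\to\mathbb R$ is convex and $\mathcal A:\mathbb E\to\mathbb R^m$ is linear.

The MIALM of Deng & Peng (2023) splits off $Y=\mathcal AX$, keeps the multiplier estimates in a box, and raises the penalty parameter only when feasibility fails to improve enough. Their main result, Theorem 5.4, assumes uniformly bounded subgradients of $g$ and subproblem tolerances tending to zero. It states that cluster points exist and that all of them are KKT points. Our contributions are as follows.

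1. We prove that theorem, for the same algorithm and with no added assumption, using only the elementary facts in Section 3.
2. We replace the usual case analysis on the growth of the penalty parameter by one telescoping inequality. This gives the stronger conclusion $\sum_k\|\mathcal AX^k-Y^k\|_\infty<\infty$.

**Notations:** The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and $\mathcal A^*$ is the adjoint of $\mathcal A$. We write $P_X$ for the orthogonal projector onto the tangent space $T_X\mathcal M$, $\nabla$ and $\operatorname{grad}$ for Euclidean and Riemannian gradients, and $\partial g$ for the convex subdifferential.

**Organization:** Section 2 compares our argument with earlier ones. Section 3 lists the facts we use, and Section 4 recalls the method. Section 5 contains the whole proof, and Section 6 concludes.

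## 2. Related works

### 2.1 Safeguarded augmented Lagrangian methods

The safeguard and penalty test of the MIALM follow Andreani *et al.* (2008) and, on manifolds, Liu & Boumal (2020). Convergence proofs for such schemes customarily treat bounded and unbounded penalty parameters separately. A recent example for convex composite terms is De Marchi & Orban (2026, Theorem 4.1). Complexity analyses such as Birgin & Martínez (2020) count penalty increases and successful tests. Our inequality (5.3) is a summed form of that bookkeeping, and we do not know an earlier statement of it.

Passing from stationarity of a partially minimized function to stationarity in all variables is the classical envelope principle. A general version is Rockafellar & Wets (1998, Theorem 10.13), which De Marchi (2023) and De Marchi & Mehlitz (2023) apply to augmented Lagrangians. Lemma 5.1 is an elementary case, proved directly.

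### 2.2 Augmented Lagrangian methods for nonsmooth manifold optimization

Deng & Peng (2023) work with Clarke subdifferentials on $\mathcal M\times\mathbb R^m$ and verify the linear independence constraint qualification (LICQ). They use LICQ once for feasibility when the penalty is unbounded, and again to bound the multipliers by contradiction. Zhou *et al.* (2022) treat additional constraints, with a different penalty update and an extra bound on subproblem values.

The closest arguments are those of Deng *et al.* (2024, Theorem 3.5) and Xu *et al.* (2024, Theorem 3.1). They observe that the updated multiplier is, up to sign, a subgradient of $g$. It is therefore bounded, and the feasibility residual is $O(1/\rho_k)$, where $\rho_k$ is the penalty parameter. **We take this observation from them.** The underlying subgradient relation also appears in the proof of Deng & Peng, where it serves to bound $Y^k$.

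Both of these theorems prescribe geometric growth of $\rho_k$, so neither covers the adaptive rule of the MIALM. The shortest proof we can assemble from the literature combines the estimates of Xu *et al.* with the case analysis of Section 2.1. The table compares the three proofs, all of which end by passing to a limit.

| Task | Deng & Peng | Assembled proof | This paper |
|---|---|---|---|
| Stationarity of iterates | Moreau's gradient formula and Clarke subdifferentials | Moreau's gradient formula and proximal optimality | Fermat's rule for one function |
| Bounded multipliers | LICQ and contradiction | Subgradient bound | Subgradient bound |
| Feasibility | Two penalty regimes and LICQ | Two penalty regimes | One inequality, summed |
| Residuals shown to | Vanish at cluster points | Tend to zero | Be summable |

Much of the saving over the original proof comes from the known subgradient bound. The further saving over the assembled proof lies in the first and third rows.

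## 3. Preliminaries for Riemannian optimization

The manifold $\mathcal M$ is smooth, has no boundary and carries the metric of $\mathbb E$. If $\varphi$ is differentiable near $X\in\mathcal M$ in $\mathbb E$, then $\operatorname{grad}\varphi(X)=P_X\nabla\varphi(X)$ (Absil *et al.*, 2008). We use the following textbook facts.

**Continuity.** The map $X\mapsto P_X$ is continuous, since $P_X=J(J^*J)^{-1}J^*$ for the Jacobian $J$ of a local parametrization. A real-valued convex function on $\mathbb R^m$ is continuous (Rockafellar, 1970, Corollary 10.1.1).

**Fermat's rule.**

(a) If a function on $\mathcal M$ is differentiable at a minimizer, then its Riemannian gradient vanishes there.

(b) If $y$ minimizes $g+q$ on $\mathbb R^m$, with $g$ convex and $q$ differentiable, then $-\nabla q(y)\in\partial g(y)$.

For (a), differentiate along curves through the minimizer. For (b), minimality and convexity give
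$$0\le t\big(g(v)-g(y)\big)+q\big(y+t(v-y)\big)-q(y)$$
for all $v$ and all $t\in(0,1]$. Divide by $t$ and let $t\downarrow0$.

## 4. The MIALM

### 4.1 The method

**Assumption 4.1.**

A: $\mathcal M$ is a compact submanifold embedded in $\mathbb E$.

B: $f$ is continuously differentiable near $\mathcal M$, $g:\mathbb R^m\to\mathbb R$ is convex, and all subgradients of $g$ lie in one bounded set.

These conditions follow from parts A and B of Assumption 4.1 in Deng & Peng (2023), since a smooth function on $\mathcal M$ extends smoothly to a neighbourhood. Their part C concerns retractions and is not needed.

With $W=(X,Y)\in\mathcal M\times\mathbb R^m$, problem (1.1) becomes

$$\min_W\ \theta(W):=f(X)+g(Y)\quad\text{s.t.}\quad h(W):=\mathcal AX-Y=0.\tag{4.1}$$

A point $(X,Y)\in\mathcal M\times\mathbb R^m$ is a *KKT point* of (4.1) if, for some $Z\in\mathbb R^m$,

$$P_X\big(\nabla f(X)-\mathcal A^*Z\big)=0,\qquad -Z\in\partial g(Y),\qquad \mathcal AX=Y.\tag{4.2}$$

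The augmented Lagrangian function and its partial minimum at iteration $k$ are

$$\mathcal L_\rho(X,Y;Z)=f(X)+g(Y)-\langle Z,\mathcal AX-Y\rangle+\frac\rho2\|\mathcal AX-Y\|^2,$$

$$\psi_k(X)=\min_{Y\in\mathbb R^m}\mathcal L_{\rho_k}(X,Y;\bar Z^k).$$

By strong convexity in $Y$, the minimum is attained at exactly one point.

**Algorithm 1** (MIALM; Deng & Peng, 2023)

*Input:* a bounded box $\mathcal B\subset\mathbb R^m$; $X^0\in\mathcal M$; $Y^0,\bar Z^0\in\mathbb R^m$; $\rho_0>1$, $\sigma>1$, $0<\tau<1$; tolerances $\epsilon_k\to0$.

For $k=0,1,\dots$:

1. Find $X^{k+1}\in\mathcal M$ such that
$$\|\operatorname{grad}\psi_k(X^{k+1})\|\le\epsilon_k.\tag{4.3}$$
2. Set $Y^{k+1}=\arg\min_Y\mathcal L_{\rho_k}(X^{k+1},Y;\bar Z^k)$.
3. Set
$$Z^{k+1}=\bar Z^k-\rho_k(\mathcal AX^{k+1}-Y^{k+1}),\tag{4.4}$$
and let $\bar Z^{k+1}$ be the projection of $Z^{k+1}$ onto $\mathcal B$.
4. With $r_k:=\|\mathcal AX^k-Y^k\|_\infty$, set
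$$\rho_{k+1}=\begin{cases}\rho_k,&\text{if }r_{k+1}\le\tau r_k,\\ \sigma\rho_k,&\text{otherwise.}\end{cases}\tag{4.5}$$

**Remark 4.2.**

1. Step 2 says that $Y^{k+1}=\operatorname{prox}_{g/\rho_k}(\mathcal AX^{k+1}-\bar Z^k/\rho_k)$. The algorithm box of Deng & Peng omits the divisor $\rho_k$ of $\bar Z^k$. This is a misprint: their (4.8), (4.9) and the proof of their Theorem 5.4 all include it.
2. System (4.2) is their (4.4). It implies their equivalent form (5.2), in which stationarity reads $\operatorname{grad}\langle Z,h\rangle(W)\in\partial_R\theta(W)$, with $\partial_R$ the Riemannian Clarke subdifferential. Indeed, (4.2) gives $\operatorname{grad}\langle Z,h\rangle(W)=(\operatorname{grad}f(X),-Z)$. In a tangent direction $(\xi,\eta)$, the Clarke derivative of $\theta$ is at least the ordinary directional derivative, which is at least $\langle\operatorname{grad}f(X),\xi\rangle-\langle Z,\eta\rangle$.

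### 4.2 Riemannian optimization subproblem

As in the original theorem, (4.3) is a hypothesis on the iterates, and any inner solver that achieves it may be used. It includes the existence of $\operatorname{grad}\psi_k(X^{k+1})$, which is the only regularity of $\psi_k$ that our proof uses. The gradient in fact exists everywhere (Moreau, 1965). Remark 5.3 checks this directly.

## 5. Convergence analysis

**Lemma 5.1.** *Under Assumption 4.1, the iterates of Algorithm 1 satisfy, for every $k\ge0$,*

$$\operatorname{grad}\psi_k(X^{k+1})=P_{X^{k+1}}\big(\nabla f(X^{k+1})-\mathcal A^*Z^{k+1}\big),\qquad -Z^{k+1}\in\partial g(Y^{k+1}).\tag{5.1}$$

*Proof.* The function
$$(X,Y)\mapsto\mathcal L_{\rho_k}(X,Y;\bar Z^k)-\psi_k(X)$$
is nonnegative on $\mathcal M\times\mathbb R^m$ and vanishes at $(X^{k+1},Y^{k+1})$, so that point is a minimizer. By (4.4), the gradient of $u\mapsto-\langle\bar Z^k,u\rangle+\frac{\rho_k}2\|u\|^2$ at $u=\mathcal AX^{k+1}-Y^{k+1}$ is $-Z^{k+1}$. Fermat's rule in $X$ therefore gives the equality in (5.1), and Fermat's rule in $Y$ gives the inclusion. □

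**Theorem 5.2.** *Let Assumption 4.1 hold, and let $W^k=(X^k,Y^k)$ be generated by Algorithm 1, so that (4.3) holds with $\epsilon_k\to0$. Then $\{W^k\}$ has a cluster point, and every cluster point is a KKT point of (4.1). Moreover, $\sum_k\|\mathcal AX^k-Y^k\|_\infty<\infty$.*

*Proof.* The sequence $\{Z^k\}$ is bounded by (5.1) and Assumption 4.1B, and $\bar Z^k\in\mathcal B$ for $k\ge1$. Hence (4.4) gives a constant $C$ such that

$$\rho_kr_{k+1}=\|\bar Z^k-Z^{k+1}\|_\infty\le C\qquad(k\ge0).\tag{5.2}$$

With $c=C\sigma/(\sigma-1)$, we have

$$r_{k+1}\le\tau r_k+c\Big(\frac1{\rho_k}-\frac1{\rho_{k+1}}\Big).\tag{5.3}$$

Indeed, if the test in (4.5) succeeds, then (5.3) is that test. If it fails, the last term equals $C/\rho_k$, and (5.2) applies. Summing (5.3) over $0\le k<N$ gives

$$(1-\tau)\sum_{k=1}^Nr_k\le\tau r_0+\frac c{\rho_0}.$$

Thus $\sum_kr_k<\infty$, and in particular $\mathcal AX^k-Y^k\to0$. Since $\mathcal M$ is compact, $\{W^k\}$ is bounded and has a cluster point.

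Let $(X^*,Y^*)$ be any cluster point. Then $X^*\in\mathcal M$ and $\mathcal AX^*=Y^*$. As $\{Z^k\}$ is bounded, $(X^k,Y^k,Z^k)\to(X^*,Y^*,Z^*)$ along a subsequence, for some $Z^*$. By (4.3) and (5.1), for all $k\ge1$ and $Y\in\mathbb R^m$,

$$\big\|P_{X^k}\big(\nabla f(X^k)-\mathcal A^*Z^k\big)\big\|\le\epsilon_{k-1},\qquad g(Y)\ge g(Y^k)-\langle Z^k,Y-Y^k\rangle.$$

By continuity, both inequalities pass to the limit along the subsequence. They become the first two conditions in (4.2). □

The proof is complete, and neither of the following remarks is needed for it.

**Remark 5.3** (the gradient in (4.3) always exists). Fix $k$ and any $X^+\in\mathcal M$. Let $Y^+$ attain the minimum defining $\psi_k(X^+)$, and put $u=\mathcal AX^+-Y^+$ and $Z^+=\bar Z^k-\rho_ku$. By Fermat's rule (b), $Y^+$ minimizes $g+\langle Z^+,\cdot\rangle$. Completing the square gives

$$\mathcal L_{\rho_k}(X,Y;\bar Z^k)=f(X)-\langle Z^+,\mathcal AX\rangle+g(Y)+\langle Z^+,Y\rangle+\frac{\rho_k}2\|\mathcal AX-Y-u\|^2-\frac{\rho_k}2\|u\|^2.$$

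Put $b=g(Y^+)+\langle Z^+,Y^+\rangle-\frac{\rho_k}2\|u\|^2$. Dropping the first square gives a lower bound on $\psi_k$, and choosing $Y=Y^+$ gives an upper bound:

$$0\le\psi_k(X)-f(X)+\langle Z^+,\mathcal AX\rangle-b\le\frac{\rho_k}2\|\mathcal A(X-X^+)\|^2.$$

Hence $\psi_k$ is differentiable at $X^+$.

**Remark 5.4** (the uniform subgradient bound can be dropped). This bound was used only to show that $\{Z^k\}$ is bounded. For any convex $g:\mathbb R^m\to\mathbb R$, the subdifferential is nonempty everywhere and bounded on compact sets (Rockafellar, 1970, Theorems 23.4 and 24.7). Since $\mathcal A(\mathcal M)$ is compact, any choice of $s^k\in\partial g(\mathcal AX^{k+1})$ is a bounded sequence.

Put $u^k=\mathcal AX^{k+1}-Y^{k+1}$. Monotonicity of $\partial g$, together with (5.1) and (4.4), gives

$$0\le\langle s^k+Z^{k+1},u^k\rangle=\langle s^k+\bar Z^k,u^k\rangle-\rho_k\|u^k\|^2.$$

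Therefore $\|Z^{k+1}-\bar Z^k\|=\rho_k\|u^k\|\le\|s^k+\bar Z^k\|$, and $\{Z^k\}$ is again bounded. So Theorem 5.2 holds for every real-valued convex $g$, with the other assumptions unchanged.

## 6. Conclusions

For a real-valued convex term on a compact submanifold, with subproblem tolerances tending to zero, the convergence theorem of Deng and Peng follows from two short steps. Fermat's rule shows that the iterates satisfy the stationarity conditions up to the inner tolerance, with a multiplier whose negative is a subgradient. The penalty test then gives a telescoping bound that makes the feasibility residuals summable. Like the original theorem, the result concerns cluster points and does not assert convergence of the whole sequence.
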